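\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathsf E}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\Nb}{\mathcal N}
\newcommand{\A}{\tilde{\mathbf A}}
\newcommand{\bt}{\boldsymbol\tau}
\DeclareMathOperator{\osc}{osc}

\title{Oversmoothing under Exact Expectile Aggregation:\\ Period Two Is Polynomial, Period Three Can Be Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ExpectileGCN replaces the neighborhood mean by an expectile whose level is learned separately in each layer. We ask whether the levels alone can postpone oversmoothing. For exact expectile aggregation with identity weights on a connected undirected graph with $N$ nodes, we study the depth needed to halve the range of every feature. When a fixed block of two levels is repeated, this depth is polynomial on every graph. On graphs of maximum degree three it is $O(N^2)$, the worst-case order for the mean. In contrast, some blocks of three levels, arbitrarily close to $1/2$, need depth $e^{\Theta(N)}$ on a path joined to a ladder. A set of levels admits a periodic schedule with exponential depth if and only if it has members on both sides of $1/2$. With a suitable weight matrix shared by all layers, any single level other than $1/2$ lets a subgraph of $O(\log L)$ nodes approximately retain a real number for $L$ layers. Sigmoid smoothing limits the effect: for inputs in $[0,1]$ and levels bounded away from $0$ and $1$, the depth at sharpness $s$ is $O(1+s)$ times the mixing time, and this dependence on $s$ is optimal up to logarithmic factors.
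\end{abstract}

\noindent\textbf{Keywords:} Graph Neural Networks; Expectile Aggregation; Oversmoothing; Nonlinear Consensus; Nonexpansive Maps

\section{Introduction}

Repeated neighborhood averaging makes the node features of a connected graph nearly equal. This effect, called oversmoothing, restricts the useful depth of graph neural networks \citep{li,oono}. For mean aggregation the relevant depth is the mixing time of a random walk. On subcubic graphs, that is, graphs of maximum degree at most three, it is at most quadratic in the number of nodes $N$.

\citet{zhu} proposed ExpectileGCN, which aggregates by an expectile \citep{newey}. A level above $1/2$ tilts the aggregate toward the largest message, and a level below $1/2$ tilts it toward the smallest. Their network has two layers, each with its own level. A deeper network therefore comes with a \emph{schedule} of levels, and it is natural to ask how much a schedule can delay oversmoothing. The control it provides is weak. It consists of one number per layer, shared by all nodes, and it changes the influence of each neighbor only by a bounded factor.

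For exact aggregation with identity weights, we find that the answer changes between period two and period three. Repeating any fixed pair of levels oversmooths in polynomial depth on every connected undirected graph. Repeating the three levels $(11/12,1/4,1/4)$ keeps two parts of a subcubic graph apart for exponentially many layers. The order of the levels matters as well. For any $\tau\ne1/2$, the levels $\tau$ and $1-\tau$ give worst-case subcubic depth $\Theta(N^2)$ when they alternate, and $e^{\Theta(N)}$ when they are used in sufficiently long runs of equal length.

\subsection{Related works}

\citet{oono} bound oversmoothing in graph convolutional networks through the graph spectrum. \citet{wu} treat attention, where the averaging weights depend on the state and the layer. They prove geometric decay on a fixed graph, at a rate given by a joint spectral radius. Expectile layers are also state-dependent averages, and the standard positivity argument for such averages gives a depth bound exponential in the diameter (Proposition~\ref{prop}). We show that expectile schedules can attain this bound, up to the constant in the exponent, and that the shortest period which does so is three.

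The closest polynomial bounds for nonlinear averaging are those of \citet{amir}, who find the optimal exponents for asynchronous $\ell^p$ relaxation. \citet{gan} gives bounds for particular graph families. For finite $p$ their updates decrease one common energy. We find such an energy for the pair $(\tau,1-\tau)$, using a function of two consecutive states in the spirit of \citet{goles}. For other pairs the two layers minimize different energies. There we use the asymptotic regularity theorem of \citet{baillon}, extended by \citet{csv}. Averaged iterations of related game operators are studied by \citet{akian}. Alternating upward and downward layers also resembles the alternating-turn tug-of-war of \citet{peres}.

Exponentially slow averaging is known when an undirected graph changes over time. \citet{olshevsky} prove this for degrees that fluctuate, crediting the result to Cao, Spielman and Morse, and \citet{avin} give a related construction for random walks. In our examples the graph is fixed and subcubic, and in each layer every node applies the same symmetric statistic. The idea of obtaining net motion from periodic forcing comes from ratchet models in physics \citep{magnasco,reimann}.

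\subsection{Contributions}

Theorems~\ref{thm:one} and~\ref{thm:two} give polynomial bounds for schedules that stay on one side of $1/2$ and for schedules of period two. Theorem~\ref{thm:three} gives an explicit sufficient condition for exponential depth, which an open set of period-three schedules satisfies. Theorem~\ref{thm:sets} determines which sets of levels admit an exponential schedule. Table~\ref{tab} collects the resulting orders. Corollary~\ref{cor} realizes exponential retention in a ReLU network with one level and one weight matrix. Theorem~\ref{thm:smooth} determines, up to logarithmic factors, how the attainable depth grows with the sharpness of sigmoid smoothing.

\begin{table}[ht]
\centering
\caption{Worst-case halving depth of exact aggregation on connected subcubic graphs with at most $N$ nodes. Constants may depend on the schedule.}
\label{tab}
\smallskip
\begin{tabular}{lc}
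\hline
Schedule & Depth\\
\hline
One constant level $\tau\neq1/2$ & $\Theta(N)$\\
Any levels on one side of $1/2$ & $O(N^2)$\\
Any schedule of period two & $O(N^2)$\\
$\tau$ and $1-\tau$ alternating, including the mean & $\Theta(N^2)$\\
Period three, under condition \eqref{eq:cond} & $e^{\Theta(N)}$\\
$\tau\ne1/2$ and $1-\tau$ in long enough equal runs & $e^{\Theta(N)}$\\
\hline
\end{tabular}
\end{table}

\noindent\textbf{Outline.} Section~\ref{sec:model} defines the layers, Section~\ref{sec:theory} states and discusses the results, and Section~\ref{sec:con} lists what remains open. The paper is theoretical and reports no experiments. Complete proofs are in the Supplementary Material below.

\section{Deep Expectile Aggregation}\label{sec:model}

\subsection{Notation}

Let $\G$ be a graph with node set $\V$, $N=|\V|$, and diameter $D$. The neighborhood $\Nb(i)$ consists of $i$ and the nodes adjacent to it. Put $d_i=|\Nb(i)|$, $d=\max_id_i$ and $M=\sum_id_i$. On a subcubic graph, $d\le4$ and $M\le4N$. Mean aggregation is $(\A x)_i=d_i^{-1}\sum_{j\in\Nb(i)}x_j$. The range of $x\in\mathbb R^{\V}$ is $\osc(x)=\max_ix_i-\min_ix_i$. Inequalities between vectors are coordinatewise, and scalars are identified with constant vectors.

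\subsection{Exact Aggregation and Level Schedules}

For $\tau\in(0,1)$, let $\psi_\tau(u)=u+(2\tau-1)|u|$. The expectile aggregate $y=\E_\tau x$ is the unique solution of
\begin{equation}\label{eq:def}
\sum_{j\in\Nb(i)}\psi_\tau(x_j-y_i)=0,\qquad i\in\V.
\end{equation}
A schedule $\bt=(\tau_1,\tau_2,\ldots)$ generates the features
\begin{equation}\label{eq:dyn}
x^{(0)}=x,\qquad x^{(l)}=\E_{\tau_l}x^{(l-1)}.
\end{equation}
For nonnegative inputs, this is one channel of a deep ExpectileGCN with identity weights, since ReLU then has no effect. A periodic schedule repeats a \emph{block} $(\tau_1,\ldots,\tau_p)$.

\subsection{Smoothed Aggregation}

For training, \citet{zhu} use the weight $\tilde\alpha(u)=\tau\sigma(su)+(1-\tau)(1-\sigma(su))$, where $\sigma$ is the sigmoid and $s>0$ is the sharpness. We call $y$ a \emph{smoothed aggregate} of $x$ if, for some real numbers $r_i$,
\begin{equation}\label{eq:smooth}
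\sum_{j\in\Nb(i)}\tilde\alpha(x_j-r_i)\,(x_j-y_i)=0,\qquad i\in\V.
\end{equation}
This covers the output of any positive number of their fixed-point iterations. If one can take $r_i=y_i$ for all $i$, we call $y$ a \emph{smoothed fixed point}. We do not assume that it is unique.

\section{Theoretical Analysis of Level Schedules}\label{sec:theory}

\subsection{Definitions and Assumptions}

\begin{assumption}\label{as:graph}
The graph is finite, simple, undirected and connected, with $N\ge2$.
\end{assumption}

\begin{assumption}\label{as:level}
All levels lie in $[\epsilon,1-\epsilon]$ for some $0<\epsilon\le1/2$.
\end{assumption}

Every periodic schedule satisfies Assumption~\ref{as:level} for some $\epsilon$.

\begin{definition}
The \emph{halving depth} $L(\G,\bt)$ is the least $L$ such that \eqref{eq:dyn} satisfies $\osc(x^{(L)})\le\frac12\osc(x)$ for every input $x$. Its maximum over connected subcubic graphs with at most $N$ nodes is denoted by $\Lambda_N(\bt)$.
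\end{definition}

The range never increases from one layer to the next. For a periodic schedule, rounding the halving depth up to a multiple of the period thus gives geometric decay at all larger depths.

\begin{proposition}\label{prop}
Under Assumptions~\ref{as:graph} and~\ref{as:level}, $D/4\le L(\G,\bt)\le D\lceil(d/\epsilon)^D\rceil$.
\end{proposition}

Hence every such schedule eventually oversmooths, and $\Lambda_N(\bt)$ lies between linear and exponential order.

\subsection{Schedules with Polynomial Depth}

\begin{theorem}[One-sided schedules]\label{thm:one}
Under Assumption~\ref{as:graph}, suppose that all levels are at least $1/2$, or that all are at most $1/2$. Then $L(\G,\bt)\le8MD$. If in addition $|2\tau_l-1|\ge\theta>0$ for all $l$, then $L(\G,\bt)\le\lceil2M/\theta\rceil$.
\end{theorem}

With Proposition~\ref{prop}, this gives $\Lambda_N=\Theta(N)$ for a constant level other than $1/2$. In the worst case, a constant asymmetric level therefore oversmooths sooner than the mean. The next result allows two levels to pull in opposite directions.

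\begin{theorem}[Period two]\label{thm:two}
Under Assumptions~\ref{as:graph} and~\ref{as:level}, let $\bt$ repeat the block $(\tau_1,\tau_2)$, and put $\delta=\tau_1+\tau_2-1$.
\begin{enumerate}
\item[(a)] In all cases, $L(\G,\bt)\le2\lceil64\,dM^2D^2/\epsilon^3\rceil$.
\item[(b)] If $\delta\ne0$, then $L(\G,\bt)\le2\lceil4\,dM^2/(\epsilon\delta^2)\rceil$.
\item[(c)] If $\delta=0$, then $L(\G,\bt)\le2\lceil8MD/\epsilon^2\rceil$, and on the path with $N$ nodes $L(\G,\bt)\ge(N-1)^2/90$.
\end{enumerate}
In particular, $\Lambda_N(\bt)=O(N^2)$ for every fixed pair of levels, and $\Lambda_N(\bt)=\Theta(N^2)$ if $\delta=0$.
\end{theorem}

Part (a) is uniform over levels in $[\epsilon,1-\epsilon]$, so the depth stays polynomial even if the two levels are tuned to the graph. The proof has two steps. First, the change made by the $k$th block is $O(k^{-1/2})$. Second, a feature that is almost unchanged by one block is almost constant. The second step is specific to period two. It uses the fact that two consecutive layers see the same edge residuals, once from each endpoint.

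\subsection{Schedules with Exponential Depth}

\subsubsection{Period Three: A Path Joined to a Ladder}

For $q\in\{3,4\}$ and a block $(\tau_1,\ldots,\tau_p)$, define
\[
v_q(\tau)=\frac{2\tau-1}{1+(q-2)\min\{\tau,1-\tau\}},\qquad V_q=\sum_{l=1}^pv_q(\tau_l).
\]
One block raises a linear feature of slope one by $V_3$ on an infinite path and by $V_4$ on an infinite ladder. Let $\G_n$ consist of a path with $n+1$ nodes, a ladder with $n+1$ rungs, and one edge from an end of the path to a corner of the ladder. This graph is subcubic and has $3(n+1)$ nodes.

\begin{theorem}[Period three suffices]\label{thm:three}
Suppose that $\bt$ repeats a block with
\begin{equation}\label{eq:cond}
V_3V_4<0.
\end{equation}
On $\G_n$, let $x$ be the indicator of the ladder if $V_4>0$, and of the path otherwise. There is $c>0$, depending only on the block, such that for all large $n$,
\[
\osc(x^{(L)})\ge3/4\qquad\text{for all }L\le e^{cn}.
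\]
Consequently $\Lambda_N(\bt)=e^{\Theta(N)}$. For $p=3$, condition \eqref{eq:cond} defines a nonempty open set whose closure contains $(\frac12,\frac12,\frac12)$.
\end{theorem}

For example, the block $(11/12,1/4,1/4)$ has
\[
V_3=\frac{10}{13}-\frac45=-\frac2{65},\qquad V_4=\frac57-\frac23=\frac1{21}.
\]
High values then advance along the ladder, while low values advance along the path. The boundary between them is pushed toward the junction from both sides and stays there. By Theorem~\ref{thm:two}, no graph produces exponential depth from a shorter block.

\subsubsection{Arbitrary Sets of Levels: A Memory Cell}

Condition \eqref{eq:cond} always fails for blocks made only of $\tau$ and $1-\tau$. These levels can still give exponential depth on a chain that looks different from its two ends.

\begin{theorem}[Classification of level sets]\label{thm:sets}
\leavevmode
\begin{enumerate}
\item[(a)] There are connected subcubic graphs $\mathcal C_n$, each with at most $2n+2$ nodes, a \emph{port} node of degree two and a \emph{read} node $o$, with the following property. Fix $\tau\neq1/2$ and an integer $B\ge B_0(\tau)$, and repeat $B$ layers at level $1-\tau$ followed by $B$ layers at level $\tau$. Let $\mathcal C_n$ be an induced subgraph of $\G$, joined to the rest only through its port. If $x\in[0,1]^{\V}$ equals a constant $a$ on $\mathcal C_n$, then
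\[
|x^{(L)}_o-a|\le C(L+1)e^{-cn}\qquad\text{for all }L\ge0,
\]
where $c,C>0$ depend only on $\tau$ and $B$.
\item[(b)] Let $\mathcal T\subset(0,1)$. If $\mathcal T$ contains levels strictly above and strictly below $1/2$, then some periodic schedule in $\mathcal T$ has $\Lambda_N=e^{\Theta(N)}$. Otherwise every schedule in $\mathcal T$ has $\Lambda_N\le32N^2$.
\end{enumerate}
\end{theorem}

The bound in (a) does not depend on the rest of the graph. Attach one cell to each node of a path with $m$ nodes, and take $n$ of order $\log L$. The result is a subcubic graph with $O(m\log L)$ nodes that retains $m$ arbitrary numbers in $[0,1]$, to accuracy $1/L$, through $L$ layers.

Weight matrices can imitate a long schedule. In particular, the restriction to identity weights in Theorems~\ref{thm:one} and~\ref{thm:two} cannot simply be dropped.

\begin{corollary}[One level and one weight matrix]\label{cor}
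For $\tau$ and $B$ as in Theorem~\ref{thm:sets}(a), there is a square matrix $\mathbf W$ of size $B+1$ with $\mathbf W^{2B}=\mathbf I$ and the following property. Consider the network $\mathbf H^{(l)}=\mathrm{ReLU}(\E_\tau(\mathbf H^{(l-1)}\mathbf W))$, where $\E_\tau$ acts on each column. Suppose that $\mathbf H^{(0)}$ has entries in $[0,1]$, first column $1$ and last column $x$. Whenever $2B$ divides $L$, the last column of $\mathbf H^{(L)}$ is the feature $x^{(L)}$ of Theorem~\ref{thm:sets}(a).
\end{corollary}

At $\tau=1/2$ the same network returns $\A^Lx$ in that column, so the retention is due to the expectile.

\subsection{The Effect of Sigmoid Smoothing}

Let $\pi_i=d_i/M$. The mixing time $t_{\rm mix}$ is the least $t$ such that $|(\A^t\mathbf 1_U)_i-\pi(U)|\le1/4$ for all $i\in\V$ and $U\subset\V$.

\begin{theorem}[Depth and sharpness]\label{thm:smooth}
Suppose that Assumptions~\ref{as:graph} and~\ref{as:level} hold and that all layers have sharpness $s$.
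\begin{enumerate}
\item[(a)] Put $\gamma=\max\{1,s/(2\epsilon)\}$. For every schedule and every input in $[0,1]^{\V}$, any sequence of smoothed aggregates has range at most $1/2$ after $\lceil10\gamma\rceil t_{\rm mix}$ layers.
\item[(b)] For the schedule, graph and input of Theorem~\ref{thm:three}, with $n$ large, any sequence of smoothed fixed points has range above $1/2$ at every depth $L<\min\{\epsilon s/4,e^{cn}\}$.
\end{enumerate}
\end{theorem}

Two applications of Theorem~\ref{thm:one} to the mean give $t_{\rm mix}\le16MD$. Take $n=\lceil c^{-1}\log s\rceil$ in (b), with $s$ large. The depth at which the range falls to $1/2$ is then $\Omega(s)$ and $O(s\log^2s)$. \citet{zhu} report that accuracy at depth two is insensitive to $s$. Theorem~\ref{thm:smooth} shows that $s$ matters at large depth: on inputs in $[0,1]$, exponential retention requires exponential sharpness.

\section{Conclusion}\label{sec:con}

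For exact aggregation with identity weights, a periodic schedule can delay oversmoothing exponentially. It must use levels on both sides of $1/2$, any two such levels suffice, and the shortest possible period is three. These statements are asymptotic. The exponents may be small, and we make no claim that training finds such schedules.

Two questions remain. First, for period two with $\tau_1+\tau_2\ne1$ and levels on opposite sides of $1/2$, we only place $\Lambda_N$ between the orders $N$ and $N^2$. Second, condition \eqref{eq:cond} is sufficient, but we have not determined the full set of period-three blocks with exponential depth.

\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

We write $\sum_{i\sim j}$ for the sum over ordered pairs $(i,j)$ with $j\in\Nb(i)$. This relation is symmetric and includes $i=j$. Under Assumption~\ref{as:level}, both slopes of $\psi_\tau$ lie in $[2\epsilon,2]$.

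\section{Basic Properties and One-Sided Schedules}

\begin{lemma}\label{lem:basic}
Let $\tau\in[\epsilon,1-\epsilon]$.
\begin{enumerate}
\item[(a)] $\E_\tau(ax+b)=a\E_\tau x+b$ for $a\ge0$ and $b\in\mathbb R$, and $\E_\tau(-x)=-\E_{1-\tau}x$.
\item[(b)] For any $x,x'$ there is a stochastic matrix $P$ with $\E_\tau x-\E_\tau x'=P(x-x')$, where $P_{ij}\ge\epsilon/d_i$ for $j\in\Nb(i)$ and $P_{ij}=0$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:def}, the positive homogeneity of $\psi_\tau$, and $\psi_\tau(-u)=-\psi_{1-\tau}(u)$. For (b), subtract the equations for $y=\E_\tau x$ and $y'=\E_\tau x'$. This gives $\sum_{j\in\Nb(i)}c_{ij}\{(x_j-x_j')-(y_i-y_i')\}=0$ with $c_{ij}\in[2\epsilon,2]$. Take $P_{ij}=c_{ij}/\sum_kc_{ik}$.
\end{proof}

Thus $\E_\tau$ preserves order, is nonexpansive in $\|\cdot\|_\infty$, and returns at each node a value between the extremes of its neighborhood. By (a), an upper bound on the halving depth only requires $\osc(x^{(L)})\le1/2$ for inputs in $[0,1]^{\V}$.

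\begin{proof}[Proof of Proposition~\ref{prop}]
Apply Lemma~\ref{lem:basic}(b) with $x'=0$. Any $D$ consecutive layers act by a stochastic matrix with all entries at least $\beta=(\epsilon/d)^D$. They multiply the range by at most $1-\beta$, and $(1-\beta)^{\lceil1/\beta\rceil}<1/2$. For the lower bound, let $x$ be the distance from one end of a diameter. After $L$ layers each value has moved by at most $L$, so the range is at least $D-2L$.
\end{proof}

\begin{lemma}\label{lem:path}
For all $x,y\in\mathbb R^{\V}$,
\[
\sum_{i\sim j}|x_j-y_i|\ge\osc(x),\qquad\sum_{i\sim j}(x_j-y_i)^2\ge\frac{\osc(x)^2}{2D}.
\]
\end{lemma}

\begin{proof}
Take a shortest path $i_0,\ldots,i_k$ from a minimizer of $x$ to a maximizer. Then
\[
\osc(x)=\sum_{r<k}\{(x_{i_{r+1}}-y_{i_r})-(x_{i_r}-y_{i_r})\}.
\]
The $2k\le2D$ ordered pairs involved are distinct. Apply the triangle and Cauchy--Schwarz inequalities.
\end{proof}

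\begin{proof}[Proof of Theorem~\ref{thm:one}]
Replacing $x$ by $1-x$ if necessary, assume that all levels are at least $1/2$ and that $x\in[0,1]^{\V}$. Equation \eqref{eq:def} can be written as
\begin{equation}\label{eq:gain}
y_i=(\A x)_i+\frac{2\tau-1}{d_i}\sum_{j\in\Nb(i)}|x_j-y_i|.
\end{equation}
Hence $x^{(l+1)}\ge\A x^{(l)}$. The maximum does not increase, so $g^{(l)}=\max_jx_j^{(l)}-x^{(l)}$ satisfies $0\le g^{(l+1)}\le\A g^{(l)}$. Write $Q(g)=\sum_id_ig_i^2$. By Lemma~\ref{lem:path},
\[
Q(g^{(l)})-Q(g^{(l+1)})\ge Q(g^{(l)})-Q(\A g^{(l)})=\sum_{i\sim j}\bigl(g^{(l)}_j-(\A g^{(l)})_i\bigr)^2\ge\frac{\osc(x^{(l)})^2}{2D}.
\]
Since $Q(g^{(0)})\le M$, summing over $l<L$ gives $L\osc(x^{(L)})^2\le2MD$. This proves the first bound.

For the second, multiply \eqref{eq:gain} by $d_i$ and sum over $i$. Lemma~\ref{lem:path} gives $\sum_id_i(x_i^{(l+1)}-x_i^{(l)})\ge\theta\osc(x^{(l)})$. Summing over $l<L$ yields $\theta L\osc(x^{(L)})\le M$.
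\end{proof}

\section{Schedules of Period Two}

Let $F=\E_{\tau_2}\E_{\tau_1}$, and define
\[
\Phi(x,y)=\sum_{i\sim j}(x_j-y_i)\,\psi_{\tau_1}(x_j-y_i),\qquad R(x)=\sum_jd_j\,|(Fx)_j-x_j|.
\]

\begin{lemma}\label{lem:res}
For every $x\in[0,1]^{\V}$,
\[
|\delta|\osc(x)\le R(x),\qquad\frac{\epsilon}{D}\osc(x)^2\le\Phi(x,\E_{\tau_1}x)\le2R(x).
\]
\end{lemma}

\begin{proof}
Put $y=\E_{\tau_1}x$, $x'=Fx$ and $u_{ij}=x_j-y_i$. The equations of the two layers are
\begin{equation}\label{eq:rows}
\sum_{j\in\Nb(i)}\psi_{\tau_1}(u_{ij})=0\quad(i\in\V),\qquad\sum_{i\in\Nb(j)}\psi_{1-\tau_2}(x_j'-y_i)=0\quad(j\in\V).
\end{equation}
Let $r_j=\sum_{i\in\Nb(j)}\psi_{1-\tau_2}(u_{ij})$. The second equation gives $|r_j|\le2d_j|x_j-x_j'|$, so $\sum_j|r_j|\le2R(x)$. Since $\psi_{\tau_1}(u)=\psi_{1-\tau_2}(u)+2\delta|u|$,
\begin{equation}\label{eq:cols}
\sum_{i\in\Nb(j)}\psi_{\tau_1}(u_{ij})=r_j+2\delta\sum_{i\in\Nb(j)}|u_{ij}|.
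\end{equation}
Sum this over $j$. The left side vanishes by the first equation in \eqref{eq:rows}. Hence $|\delta|\sum_{i\sim j}|u_{ij}|\le R(x)$, and Lemma~\ref{lem:path} gives the first claim.

Take $b=1$ if $\delta\ge0$ and $b=0$ otherwise. Then $\delta(x_j-b)\le0$ and $|x_j-b|\le1$ for all $j$. Write $u_{ij}=(x_j-b)+(b-y_i)$. The second term contributes nothing to $\Phi$, by the first equation in \eqref{eq:rows}. Therefore \eqref{eq:cols} gives
\[
\Phi(x,y)=\sum_j(x_j-b)\Bigl(r_j+2\delta\sum_{i\in\Nb(j)}|u_{ij}|\Bigr)\le\sum_j|r_j|\le2R(x).
\]
The lower bound on $\Phi$ follows from $u\psi_{\tau_1}(u)\ge2\epsilon u^2$ and Lemma~\ref{lem:path}.
\end{proof}

We use the following published result \citep[Theorem~1]{csv}, due in this form to \citet{baillon}. Let $T$ be a nonexpansive self-map of a convex set of diameter one in a normed space. If $0<\alpha<1$ and $z_{k+1}=\alpha z_k+(1-\alpha)Tz_k$, with $z_0$ in that set, then for $k\ge1$,
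\begin{equation}\label{eq:bb}
\|z_k-Tz_k\|\le\{\pi k\alpha(1-\alpha)\}^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $x\in[0,1]^{\V}$ and $z_k=F^kx$.

\emph{Parts (a) and (b).} By Lemma~\ref{lem:basic}(b), $Fz-Fz'=P^{(2)}P^{(1)}(z-z')$ for stochastic matrices depending on $z,z'$. Their product has diagonal entries
\[
\sum_{j\in\Nb(i)}P^{(2)}_{ij}P^{(1)}_{ji}\ge\alpha:=\epsilon/d.
\]
Thus $T=(F-\alpha\,\mathrm{Id})/(1-\alpha)$ preserves order and is nonexpansive in $\|\cdot\|_\infty$. It fixes constants, so it maps $[0,1]^{\V}$ to itself. By \eqref{eq:bb},
\[
\|z_{k+1}-z_k\|_\infty=(1-\alpha)\|z_k-Tz_k\|_\infty\le(k\alpha)^{-1/2}.
\]
Hence $R(z_k)\le M\sqrt{d/(\epsilon k)}$, and Lemma~\ref{lem:res} gives
\[
\osc(z_k)^2\le\frac{2DM}{\epsilon}\sqrt{\frac d{\epsilon k}},\qquad|\delta|\osc(z_k)\le M\sqrt{\frac d{\epsilon k}}.
\]
These inequalities imply (a) and (b), respectively.

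\emph{Part (c), upper bound.} The function $u\psi_{\tau_1}(u)$ has derivative $2\psi_{\tau_1}(u)$, whose slopes are at least $4\epsilon$. When $\delta=0$, equations \eqref{eq:rows} therefore say that $y_k=\E_{\tau_1}z_k$ minimizes $\Phi(z_k,\cdot)$ and that $z_{k+1}$ minimizes $\Phi(\cdot,y_k)$. Put $\Phi_k=\Phi(z_k,y_k)$. Strong convexity, Cauchy--Schwarz and Lemma~\ref{lem:res} give
\[
\Phi_k-\Phi_{k+1}\ge\Phi(z_k,y_k)-\Phi(z_{k+1},y_k)\ge2\epsilon\sum_jd_j(z_{k+1}-z_k)_j^2\ge\frac{2\epsilon R(z_k)^2}{M}\ge\frac{\epsilon\Phi_k^2}{2M}.
\]
As long as $\Phi_{k+1}>0$, it follows that $1/\Phi_{k+1}-1/\Phi_k\ge\epsilon/(2M)$. Hence $\Phi_k\le2M/(\epsilon k)$, and Lemma~\ref{lem:res} gives $\osc(z_k)^2\le2MD/(\epsilon^2k)$.

\emph{Part (c), lower bound.} On the path $1,\ldots,N$, take $x_i=\cos(\omega(i-1))$ with $\omega=\pi/(N-1)$. At interior nodes, $\E_\tau$ adds $|a|v_3(\tau)$ to an affine function of slope $a$, by the computation \eqref{eq:speed} below. Since $v_3(1-\tau)=-v_3(\tau)$, the map $F$ leaves affine functions unchanged at the nodes $3\le i\le N-2$. Within distance two of such a node, $x$ differs from its tangent line by at most $2\omega^2$. Within distance two of any other node, $x$ varies by at most $9\omega^2/2$. Therefore $\|Fx-x\|_\infty\le45/(N-1)^2$. Nonexpansiveness gives $\osc(F^kx)\ge2-90k/(N-1)^2$, which exceeds $\frac12\osc(x)=1$ for $k<(N-1)^2/90$.
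\end{proof}

\section{Exponential Lower Bounds}

A \emph{strip} is an infinite subcubic graph $S$ with an integer height function $h$, such that $|h_i-h_j|\le1$ on edges and each integer is the height of one or two nodes. Equation \eqref{eq:def} is local, so $\E_\tau$ acts on functions on $S$, and Lemma~\ref{lem:basic} still holds. Let $S_n$ be the subgraph induced by the heights $0,\ldots,n$.

For a block, write $F=\E_{\tau_p}\cdots\E_{\tau_1}$. We say that $S$ is \emph{rising} for the block if there are $v>0$ and a function $f$ on $S$ such that $f-h$ is bounded and $Ff\ge f+v$. The \emph{mirror} block replaces each $\tau_l$ by $1-\tau_l$. If $x^{(l)}$ follows a block, then $1-x^{(l)}$ follows its mirror.

\begin{lemma}\label{lem:rise}
Let $S$ be rising for a block. There are $\mu,C>0$, depending only on $S$ and the block, with the following property. Let $S_n$ be an induced subgraph of $\G$ in which only nodes of height zero have outside neighbors. Repeat the block from the input $x=\mathbf 1_{S_n}$. Then every node $o$ of height $n$ satisfies
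\[
x_o^{(L)}\ge1-C(L+1)e^{-\mu n}\qquad\text{for all }L\ge0.
\]
\end{lemma}

\begin{proof}
We may assume $n\ge2p$, by enlarging $C$. Set
\[
K=\sup|f-h|,\qquad b=p+2K,\qquad\mu=\min\{1/b,\,v/b^2\},\qquad\eta=e^{-\mu(n-3p-2K)}.
\]
Define $w_i=\max\{0,1-e^{-\mu(f_i-p-K)}\}$ on $S_n$, and $w_i=0$ elsewhere. Then $0\le w\le x$, and $w_j\ge1-\eta$ at all heights $h_j\ge n-2p$. We claim that
\begin{equation}\label{eq:sub}
Fw\ge w-\eta\quad\text{on }\G.
\end{equation}
If $w_i=0$, the inequality at $i$ follows from $Fw\ge0$. If $i\in S_n$ and $h_i>n-p$, all nodes within distance $p$ of $i$ lie in $S_n$ and have height above $n-2p$. Hence $(Fw)_i\ge1-\eta\ge w_i-\eta$.

In the remaining case, $w_i>0$ and $p<h_i\le n-p$. The neighborhoods that determine $(Fw)_i$ are then the same in $\G$ and in $S$. For $j$ within distance $p$ of $i$, we have $|f_j-f_i|\le b$. Using $e^{-t}\le1-t+t^2$ for $|t|\le1$, we obtain
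\[
w_j\ge1-(1-w_i)e^{-\mu(f_j-f_i)}\ge w_i+(1-w_i)\{\mu(f_j-f_i)-\mu^2b^2\}.
\]
The right side is an increasing affine function of $f_j$. By Lemma~\ref{lem:basic} and $Ff\ge f+v$,
\[
(Fw)_i\ge w_i+(1-w_i)(\mu v-\mu^2b^2)\ge w_i.
\]
This proves \eqref{eq:sub}.

By induction, $F^kx\ge w-k\eta$. Take $k=\lfloor L/p\rfloor$. After $k$ blocks, all values within distance $p$ of $o$ are at least $1-(k+1)\eta$. Fewer than $p$ layers remain, so the same bound holds for $x_o^{(L)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The infinite path and the infinite ladder are strips, with neighborhoods of size $q=3$ and $q=4$. In both, the neighborhood of a node of height zero has heights $-1$, $1$, and $q-2$ zeros. For $\tau\ge1/2$, their expectile $t\in[0,1)$ solves
\[
\tau(1-t)=(1-\tau)\{(q-2)t+1+t\},
\]
so $t=v_q(\tau)$. Lemma~\ref{lem:basic}(a) and the symmetry of these heights cover $\tau<1/2$. Thus
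\begin{equation}\label{eq:speed}
\E_\tau h=h+v_q(\tau),\qquad Fh=h+V_q.
\end{equation}
The mirror block replaces $V_q$ by $-V_q$. Under \eqref{eq:cond}, one of the two strips is rising for the block and the other is rising for its mirror. Apply Lemma~\ref{lem:rise} to $x$ on the first and to $1-x$ on the second. With the smaller $\mu$ and the larger $C$, this gives
\[
\osc(x^{(L)})\ge1-2C(L+1)e^{-\mu n}.
\]
Taking $c=\mu/2$ proves the lower bound. Proposition~\ref{prop} gives $\Lambda_N\le e^{O(N)}$.

It remains to locate blocks of length three. Condition \eqref{eq:cond} is open. Note that
\begin{equation}\label{eq:ratio}
v_4(\tau)=\varrho(\tau)v_3(\tau),\qquad\varrho(\tau)=\frac{1+\min\{\tau,1-\tau\}}{1+2\min\{\tau,1-\tau\}},
\end{equation}
and that $\varrho$ is strictly increasing in $|\tau-1/2|$. The function $v_3$ is continuous, strictly increasing and odd about $1/2$. For $\tau_-$ slightly below $1/2$, choose $\tau_+$ with $v_3(\tau_+)=-2v_3(\tau_-)$. Then $\tau_+$ is farther from $1/2$ than $\tau_-$ is. So the block $(\tau_+,\tau_-,\tau_-)$ has $V_3=0$ and $V_4=v_3(\tau_+)\{\varrho(\tau_+)-\varrho(\tau_-)\}>0$. A small decrease of $\tau_+$ gives $V_3<0<V_4$. Finally, $\tau_+\to1/2$ as $\tau_-\to1/2$.
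\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
\emph{Part (a).} We build a strip $S$ from hexagons. For each integer $m$, take a six-cycle whose nodes have heights $4m+(0,1,2,3,2,1)$ in cyclic order. Add a chord between its two nodes of height $4m+1$. Join its top node to the bottom node of the next hexagon. The strip is subcubic. Let $\mathcal C_n=S_n$, let the port be the node of height zero, and let $o$ be any node of height $n$.

Let $e_k$ count the edges between heights $k$ and $k+1$. Let $m_k$ count the ordered pairs $i\sim j$ with both nodes at height $k$, including $i=j$. Put $c_k=m_k+2e_{k-1}$. These sequences have period four, and for $k=0,1,2,3$ they are
\[
e=(2,2,2,1),\qquad m=(1,4,2,1),\qquad c=(3,8,6,5).
\]

We show that $S$ is rising both for the block and for its mirror. This claim is symmetric in $\tau$ and $1-\tau$, so assume $\lambda=\tau/(1-\tau)>1$. Define the positive periodic sequence
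\[
t_k=\frac1{e_k}\sum_{r\ge0}\lambda^{-r-1}c_{k-r}.
\]
It satisfies
\begin{equation}\label{eq:cell}
\lambda e_kt_k=m_k+e_{k-1}(2+t_{k-1}).
\end{equation}
Let $g$ depend only on height, with increments $g_{k+1}-g_k=1+t_k$. At a node of height $k$, the residuals from the value $g_k+1$ are $t_k$ at neighbors above, $-1$ at the same height, and $-(2+t_{k-1})$ below. Nodes of equal height have the same number of neighbors of each kind. Hence \eqref{eq:cell} is a positive multiple of equation \eqref{eq:def} at each such node, and $\E_\tau g=g+1$. Over one period, $g$ increases by
\[
\Gamma=4+\sum_{k=0}^3t_k=4+\sum_{r\ge0}\lambda^{-r-1}\Bigl(11+\frac{c_{3-r}}2\Bigr).
\]

Now use the reversed height $3-h$. This leaves $e$ unchanged and replaces $c$ by $(3,6,8,5)$. The same construction gives a function $g'$, decreasing in $h$, with $\E_\tau g'=g'+1$. Its change $\Gamma'$ over one period satisfies
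\[
\Gamma'-\Gamma=\frac{\lambda^{-2}-\lambda^{-3}}{1-\lambda^{-4}}>0.
\]
Put $f_+=4g/\Gamma$ and $f_-=-4g'/\Gamma'$. Both differ from $h$ by a bounded function, and
\[
\E_\tau f_+=f_++4/\Gamma,\qquad\E_{1-\tau}f_-=f_--4/\Gamma'.
\]
Let $K'=\sup|f_+-f_-|$ and $v=B(4/\Gamma-4/\Gamma')-2K'$. Each replacement of one of $f_\pm$ by the other costs at most $K'$, so
\[
\E_{1-\tau}^B\E_\tau^Bf_+\ge f_++v,\qquad\E_\tau^B\E_{1-\tau}^Bf_-\ge f_-+v.
\]
For all large $B$ we have $v>0$, which proves the claim.

The input satisfies $x\ge a\mathbf 1_{S_n}$ and $1-x\ge(1-a)\mathbf 1_{S_n}$. Lemmas~\ref{lem:basic} and~\ref{lem:rise}, applied to the block and to its mirror, give the lower and upper bounds on $x_o^{(L)}$.

\emph{Part (b).} The one-sided case is Theorem~\ref{thm:one}, with $M\le4N$ and $D\le N$. Otherwise, choose $\tau_-<1/2<\tau_+$ in $\mathcal T$. If $\tau_++\tau_-=1$, join the ports of two copies of $\mathcal C_n$ and give the copies the values $0$ and $1$. Part (a) and Proposition~\ref{prop} then give $\Lambda_N=e^{\Theta(N)}$.

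If $\tau_++\tau_-\ne1$, then \eqref{eq:ratio} shows that the two positive numbers $-v_q(\tau_-)/v_q(\tau_+)$, for $q=3,4$, are distinct. Choose positive integers $k_+,k_-$ with $k_+/k_-$ strictly between them. A block with $k_+$ copies of $\tau_+$ and $k_-$ copies of $\tau_-$ satisfies \eqref{eq:cond}, and Theorem~\ref{thm:three} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $\mathbf W$ act on rows by
\[
(u_0,u_1,\ldots,u_B)\mapsto(u_0,\,u_0-u_B,\,u_1,\ldots,u_{B-1}).
\]
Its $B$th power replaces $u_k$ by $u_0-u_k$ for every $k\ge1$, so $\mathbf W^{2B}=\mathbf I$. The first column of $\mathbf H^{(l)}$ stays equal to $1$ and all entries stay in $[0,1]$, so ReLU has no effect. After $B$ layers the last column is $\E_\tau^B(1-x)=1-\E_{1-\tau}^Bx$. After $2B$ layers it is $\E_\tau^B\E_{1-\tau}^Bx$, and the claim follows by induction.
\end{proof}

\section{Smoothed Layers}

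\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
\emph{Part (a).} We use an exponential change of variables, as in the Cole--Hopf transformation. Let $y$ satisfy \eqref{eq:smooth}. Fix $i$, and put
\[
a(u)=\frac{\tilde\alpha(u+y_i-r_i)}{\tilde\alpha(y_i-r_i)}.
\]
The weight $\tilde\alpha$ is at least $\epsilon$ and is $s/4$-Lipschitz. Hence both $a(u)$ and $1/a(u)$ are at most $1+\gamma|u|/2$. It follows that
\[
\gamma u\,a(u)\le e^{\gamma u}-1\qquad\text{for all }u\in\mathbb R.
\]
Indeed, with $t=\gamma|u|$, this uses $t(1+t/2)\le e^t-1$ for $u\ge0$ and $1-e^{-t}\le t/(1+t/2)$ for $u<0$. Put $u=x_j-y_i$ and sum over $j\in\Nb(i)$. The left side sums to zero by \eqref{eq:smooth}. The same argument applies to $-x$ and $-y$, so
\begin{equation}\label{eq:hopf}
e^{\gamma y}\le\A e^{\gamma x},\qquad e^{-\gamma y}\le\A e^{-\gamma x}.
\end{equation}

Suppose that the current feature has range above $1/2$ and maximum $b$. Suppose first that the nodes at or below the midpoint of its range have $\pi$-mass at least $1/2$. Their values are at most $b-1/4$, and every row of $\A^{t_{\rm mix}}$ gives them mass at least $1/4$. By \eqref{eq:hopf}, the feature $z$ obtained $t_{\rm mix}$ layers later satisfies
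\[
e^{\gamma z_i}\le e^{\gamma b}\Bigl(1-\frac{1-e^{-\gamma/4}}4\Bigr)\le\frac{19}{20}\,e^{\gamma b}.
\]
So the maximum falls by at least $1/(20\gamma)$, while the minimum does not fall. In the other case, the second inequality in \eqref{eq:hopf} raises the minimum by the same amount. After $\lceil10\gamma\rceil$ such rounds the range is at most $1/2$.

\emph{Part (b).} For all $u$,
\[
|2u\tilde\alpha(u)-\psi_\tau(u)|=|2\tau-1|\,\frac{2|u|}{1+e^{s|u|}}\le\frac1s.
\]
A smoothed fixed point $y$ therefore satisfies $|\sum_{j\in\Nb(i)}\psi_\tau(x_j-y_i)|\le d_i/s$. The slopes of $\psi_\tau$ are at least $2\epsilon$, so $\|y-\E_\tau x\|_\infty\le1/(2\epsilon s)$. Exact layers are nonexpansive, so after $L$ layers the smoothed and exact features differ by at most $L/(2\epsilon s)$. By Theorem~\ref{thm:three}, the smoothed range is at least $3/4-L/(\epsilon s)$ for $L\le e^{cn}$. This exceeds $1/2$ when $L<\epsilon s/4$.
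\end{proof}

\begin{thebibliography}{99}
\bibitem[Akian et~al.(2023)]{akian} M.~Akian, S.~Gaubert, U.~Naepels and B.~Terver. Solving irreducible stochastic mean-payoff games and entropy games by relative Krasnoselskii--Mann iteration. arXiv:2305.02458, 2023.
\bibitem[Amir et~al.(2025)]{amir} G.~Amir, F.~Nazarov and Y.~Peres. Convergence rate of $\ell^p$-energy minimization on graphs: sharp polynomial bounds and a phase transition at $p=3$. arXiv:2508.19411, 2025.
\bibitem[Avin et~al.(2008)]{avin} C.~Avin, M.~Kouck\'y and Z.~Lotker. How to explore a fast-changing world. \emph{ICALP}, 2008.
\bibitem[Baillon and Bruck(1996)]{baillon} J.-B.~Baillon and R.~E.~Bruck. The rate of asymptotic regularity is $O(1/\sqrt n)$. \emph{Lecture Notes in Pure and Applied Mathematics}, 178:51--81, 1996.
\bibitem[Cominetti et~al.(2014)]{csv} R.~Cominetti, J.~A.~Soto and J.~Vaisman. On the rate of convergence of Krasnosel'ski\u{\i}--Mann iterations and their connection with sums of Bernoullis. \emph{Israel Journal of Mathematics}, 199:757--772, 2014. Theorem numbering as in arXiv:1206.4195.
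\bibitem[Gan(2026)]{gan} C.~Gan. Consensus time for asynchronous $\ell^p$ relaxation: graph dependence. arXiv:2609.03856, 2026.
\bibitem[Goles and Olivos(1980)]{goles} E.~Goles and J.~Olivos. Periodic behaviour of generalized threshold functions. \emph{Discrete Mathematics}, 30:187--189, 1980.
\bibitem[Li et~al.(2018)]{li} Q.~Li, Z.~Han and X.-M.~Wu. Deeper insights into graph convolutional networks for semi-supervised learning. \emph{AAAI}, 2018.
\bibitem[Magnasco(1993)]{magnasco} M.~O.~Magnasco. Forced thermal ratchets. \emph{Physical Review Letters}, 71:1477--1481, 1993.
\bibitem[Newey and Powell(1987)]{newey} W.~K.~Newey and J.~L.~Powell. Asymmetric least squares estimation and testing. \emph{Econometrica}, 55:819--847, 1987.
\bibitem[Olshevsky and Tsitsiklis(2011)]{olshevsky} A.~Olshevsky and J.~N.~Tsitsiklis. Degree fluctuations and the convergence time of consensus algorithms. arXiv:1104.0454, 2011.
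\bibitem[Oono and Suzuki(2020)]{oono} K.~Oono and T.~Suzuki. Graph neural networks exponentially lose expressive power for node classification. \emph{ICLR}, 2020.
\bibitem[Peres and Sheffield(2008)]{peres} Y.~Peres and S.~Sheffield. Tug-of-war with noise: a game-theoretic view of the $p$-Laplacian. \emph{Duke Mathematical Journal}, 145:91--120, 2008.
\bibitem[Reimann(2002)]{reimann} P.~Reimann. Brownian motors: noisy transport far from equilibrium. \emph{Physics Reports}, 361:57--265, 2002.
\bibitem[Wu et~al.(2023)]{wu} X.~Wu, A.~Ajorlou, Z.~Wu and A.~Jadbabaie. Demystifying oversmoothing in attention-based graph neural networks. \emph{NeurIPS}, 2023.
\bibitem[Zhu and Lan(2026)]{zhu} T.~Zhu and W.~Lan. Graph representation learning via adaptive expectile aggregation. arXiv:2610.37450, 2026.
\end{thebibliography}

\end{document}
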